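\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hr}{\leq_{\mathrm{hr}}}

\title{A characterization of the non-negative i.i.d.\ summands that preserve the IFR property or log-concavity in random sums, with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_N$ be the sum of an independent random number $N\geq 1$ of i.i.d.\ non-negative terms that are not almost surely zero. We prove that $T_N$ has increasing failure rate (IFR) for every discrete IFR variable $N$ if and only if the renewal function of the terms is convex. This holds on the real line and, with the discrete notions, on the integers. We also find all the summands for which log-concavity always passes from $N$ to $T_N$. On the real line, the reciprocal of their Laplace transform must have a completely monotone second derivative; their densities are exponentially tilted scale functions of spectrally negative L\'evy processes. On the integers, the criterion is a set of explicit coefficient inequalities. Gamma summands preserve either property exactly when their shape lies in $[1,2]$. Finally, we compare random sums with different non-negative summands in the hazard rate order, assuming that an IFR variable lies between the two summation indices in that order. We treat independent delays added to i.i.d.\ summands with a convex renewal function, and independent absolutely continuous summands whose hazard rates are separated by a constant.
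\end{abstract}

\bigskip\noindent
2020 Mathematics Subject Classification: 60E15; 60K05; 60K10; 60G50; 60G51.

\bigskip\noindent
{\it Keywords and phrases}: Random sum; IFR distribution; Renewal function; Log-concavity; Hazard rate order; Shock model; Scale function

\section{Introduction}

Random sums $T_N=X_1+\dots+X_N$ describe aggregate claims, demand during a lead time, and the lifetime of a device that fails at the $N$th of a sequence of shocks. In these models one wants to deduce the shape of the distribution of $T_N$ from that of $N$. The basic result is due to Esary, Marshall and Proschan \cite{emp}: if the $X_i$ are i.i.d.\ exponential and $N\geq1$ has increasing failure rate (IFR), or is log-concave, then $T_N$ has the same property. Sufficient conditions for other shock processes were later given by A-Hameed and Proschan \cite{ahpr} and by Ghosh and Ebrahimi \cite{gheb}, among others. For geometric $N$, Shanthikumar \cite{sh88} proved that a decreasing failure rate passes from the summands to the sum. The IFR property does not, although Yu \cite{yu11} showed in the discrete case that it passes from the sum back to the summands. Log-concavity of $T_N$ has been obtained for particular summands or particular indices (Yu \cite{yu09}; Johnson, Kontoyiannis and Madiman \cite{jkm}; Ninh and Pr\'ekopa \cite{nipr}). Bad\'{\i}a, Sang\"uesa and Federgruen \cite{bsf} proved that $T_N$ has a log-concave distribution function when $N$ is log-concave and the summands have a decreasing density. To our knowledge, the summands for which the conclusions of \cite{emp} remain valid have not been identified.

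A related problem is to compare two random sums with different summands in the hazard rate order. Shanthikumar and Yao \cite{shya} gave a sufficient condition, which Sang\"uesa \cite{sa} recently simplified and extended, within a framework that treats continuous and discrete aging together. However, as we shall see, this condition cannot hold for two different laws of non-negative i.i.d.\ summands when the index is Poisson, geometric, or has any other unbounded distribution.

The purpose of this paper is to solve the two preservation problems for non-negative i.i.d.\ summands and positive indices, and to use the solution for the comparison problem. We work on $\R$ and on $\Z$, and there are three contributions. First, we prove that the IFR property always passes from $N$ to $T_N$ if and only if the renewal function of the summands is convex (Theorem \ref{thmain}). The key step is a converse, for these summands, of a hazard rate comparison due to Block and Savits \cite{blsa} and generalized in \cite{sa}. Second, we describe explicitly the summands for which log-concavity always passes from $N$ to $T_N$ (Theorems \ref{threal} and \ref{thint}). On $\R$ they are parametrized by L\'evy processes without positive jumps. Third, we obtain hazard rate comparisons of random sums with different summands that apply to every IFR index, bounded or not. One concerns independent delays added to summands with a convex renewal function (Theorem \ref{thdelay}). The other concerns independent absolutely continuous summands whose hazard rates are separated by a constant, and it needs no aging assumption on them (Theorem \ref{thsep}).

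Section \ref{semain} contains the characterization for the IFR property and some examples. Section \ref{selog} deals with log-concavity. The comparisons of random sums are proved in Section \ref{secomp}.

\section{Main result}\label{semain}

Throughout, $G$ is $\R$ or $\Z$, $\mu$ is Lebesgue or counting measure accordingly, and $G_+=G\cap[0,\infty)$. Other lattices reduce to $\Z$ by a change of scale. Monotonicity is understood in the weak sense. A function $\varphi:G\to[0,\infty)$ is log-concave if $\varphi(z)\geq\varphi(x)^{\lambda}\varphi(y)^{1-\lambda}$ whenever $0<\lambda<1$ and $x$, $y$, $z=\lambda x+(1-\lambda)y$ belong to $G$. This property is stable under pointwise limits.

\begin{defn} Let $Z$ and $Z'$ be $G$-valued random variables.
\begin{enumerate}[(a)]
\item We write $Z\hr Z'$ (hazard rate order) if $P(Z'>x)/P(Z>x)$ is increasing on $\{x\in G: P(Z>x)>0\}$.
\item $Z$ is $G$-IFR if its survival function is log-concave on $G$, and $G$-DRHR (decreasing reversed hazard rate) if its distribution function is.
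\item $Z$ is $G$-log-concave if it has a log-concave density with respect to $\mu$.
\end{enumerate}
\end{defn}

The hr order is transitive, implies the usual stochastic order, and is stable under pointwise convergence of survival functions. A $G$-log-concave variable is $G$-IFR. Moreover, $Z$ is $G$-IFR if and only if $Z\hr Z+y$ for all $y\in G_+$, so the terminology agrees with \cite[Definition 4.8]{sa}. We use two further facts.

\begin{enumerate}
\item[(H1)] Let $Z$ be $G$-IFR, let $Z'$ be $G$-valued with $Z\hr Z'$, and let $V$ be $G_+$-valued and independent of $Z'$. Then $Z\hr Z'+V$.
\item[(H2)] Let $Z(\theta)$ be indexed by a subset of $\R$, with $Z(\theta)\hr Z(\theta')$ for $\theta\leq\theta'$. If $\Theta\hr\Theta'$ take values in that subset, then the mixtures satisfy $Z(\Theta)\hr Z(\Theta')$.
\end{enumerate}
Fact (H2) is \cite[Theorem 1.B.14]{shsh}. Fact (H1) follows by integrating the increasing functions
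\[x\mapsto \frac{P(Z'>x-y)}{P(Z>x-y)}\cdot\frac{P(Z>x-y)}{P(Z>x)}\]
with respect to $P(V\in dy)$. For $Z'=Z$ it is the result of \cite{blsa} and \cite[Theorem 4.5]{sa} mentioned above.

An {\it index} is a random variable with values in $\{0,1,\dots\}$ that is independent of the summands. It is {\it positive} if it is at least $1$. Aging properties of an index always refer to $\Z$. We write $N_p$ for a geometric index, $P(N_p=n)=p(1-p)^{n-1}$, $n\geq1$.

In this section and the next, $X$ is a $G_+$-valued random variable with $P(X>0)>0$, survival function $\bar F$ and Laplace transform $L(\theta)=Ee^{-\theta X}$. The variables $X_i$ are independent copies of $X$, $T_0=0$ and $T_n=X_1+\dots+X_n$. The renewal function
\[U(x)=\sum_{n=1}^\infty P(T_n\leq x),\quad x\in G,\]
is finite, and it vanishes for $x<0$. Convexity of $U$ always means convexity on the whole of $G$. It amounts to saying that the measure $dU$ has an increasing $\mu$-density, that is, a density $x\mapsto\nu([0,x])$ with $\nu$ a locally finite non-negative measure on $G_+$.

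Put $\kappa(\theta)=\theta$ if $G=\R$ and $\kappa(\theta)=1-e^{-\theta}$ if $G=\Z$. The restriction of $\mu$ to $G_+$ has Laplace transform $1/\kappa$, and $dU$ has Laplace transform $L/(1-L)$. Hence $U$ is convex if and only if
\begin{equation}\label{crit}
\frac{\kappa(\theta)L(\theta)}{1-L(\theta)}=\int_{G_+}e^{-\theta y}\nu(dy),\quad\theta>0,
\end{equation}
for a non-negative measure $\nu$. Since $\bar F\,d\mu$ on $G_+$ has Laplace transform $(1-L)/\kappa$, it follows from (\ref{crit}) that $X$ has the $\mu$-density
\begin{equation}\label{dens}
f(x)=\int_{[0,x]}\bar F(x-y)\,\nu(dy).
\end{equation}
This form of the renewal equation is known; see \cite[Section 3]{yu11} for the smooth case.

\begin{thm}\label{thmain}
Let $X$ be $G_+$-valued with $P(X>0)>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item The renewal function $U$ is convex on $G$.
\item If $R$ is $G_+$-valued, independent of $X$, and $R\hr R+X$, then $R+X$ is $G$-IFR.
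\item $T_N$ is $G$-IFR for every positive IFR index $N$.
\item $T_{N_p}$ is $G$-IFR for a sequence of values of $p$ tending to $0$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that (a) implies (b). Let $H(x)=P(R+X>x)$ and $I=\{x\in G:H(x)>0\}$, and define
\[v(x)=1-\frac{P(R>x)}{H(x)}=\frac{P(R\leq x<R+X)}{H(x)},\quad x\in I.\]
Then $0\leq v\leq1$, $v(x)=0$ for $x<0$, and $v$ is increasing because $R\hr R+X$. By (\ref{dens}), $R+X$ has the density
\[h(x)=Ef(x-R)=\int_{G_+}P(R\leq x-y<R+X)\,\nu(dy).\]
Its hazard rate $r=h/H$ vanishes for $x<0$ and satisfies
\begin{equation}\label{key}
r(x)=\int_{G_+}v(x-y)\,\frac{H(x-y)}{H(x)}\,\nu(dy),\quad x\in I.
\end{equation}
It is enough to prove that $r$ is increasing on $I$.

Let $G=\R$. Fix $b>0$ in $I$ and put $C=\nu([0,b])/H(b)$, so that $0\leq r\leq C$ on $(-\infty,b]$. For a measurable function $\varphi$ on $(-\infty,b]$ with $0\leq\varphi\leq r$, define
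\[(\mathcal T\varphi)(x)=\int_{[0,b]}v(x-y)\exp\left\{\int_{x-y}^x\varphi(s)\,ds\right\}\nu(dy),\quad x\leq b.\]
Equation (\ref{key}) says that $\mathcal Tr=r$, and therefore $0\leq\mathcal T\varphi\leq r$. If $\varphi$ is increasing, both factors in the integrand increase with $x$, so $\mathcal T\varphi$ is increasing. Also, the inequality $e^{s}-e^{t}\leq e^{s}(s-t)$ and the bound $H(x-y)/H(x)\leq 1/H(b)$ give
\[r(x)-(\mathcal T\varphi)(x)\leq C\int_0^x(r(s)-\varphi(s))\,ds,\quad 0\leq x\leq b.\]
Starting from $\varphi=0$, we obtain increasing functions $\mathcal T^n0$ with $0\leq r-\mathcal T^n0\leq C(Cb)^n/n!$. Thus $r$ is increasing on $(-\infty,b]$, and hence on $I$.

Let $G=\Z$. Now $H(x-1)/H(x)=1+r(x)$, and (\ref{key}) becomes $r(x)=\nu(\{0\})v(x)+(1+r(x))A(x)$, where
\[A(x)=\sum_{y\geq1}\nu(\{y\})\,v(x-y)\prod_{j=1}^{y-1}(1+r(x-j)).\]
Equivalently,
\begin{equation}\label{keyz}
(1+r(x))(1-A(x))=1+\nu(\{0\})v(x),\quad x\in I.
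\end{equation}
In particular $A<1$ on $I$. If $r$ is increasing up to $x$ and $x+1\in I$, a termwise comparison gives $A(x+1)\geq A(x)$, and then $r(x+1)\geq r(x)$ by (\ref{keyz}). Induction from $x=-1$ completes the proof of (b).

Next assume (b). We have $T_0\hr T_1$. If $T_{n-1}\hr T_n$, then $T_n$ is $G$-IFR by (b), and so $T_n\hr T_{n+1}$ by (H1). Hence $(T_n)_{n\geq0}$ increases in the hr order, and (H2) yields (cf.\ \cite[Proposition 5.3]{sa})
\begin{equation}\label{mono}
N\hr M\ \Longrightarrow\ T_N\hr T_M
\end{equation}
for all indices $N$ and $M$. Let $N$ be a positive IFR index and $R=\sum_{i=2}^NX_i$. Then $R$ is independent of $X_1$ and has the law of $T_{N-1}$. Since $N-1\hr N$, (\ref{mono}) gives $R\hr T_N=R+X_1$. By (b), $T_N$ is $G$-IFR. This proves (c), of which (d) is a particular case.

Finally, assume (d). We have $P(T_{N_p}\leq x)=pU_p(x)$, where
\[U_p(x)=\sum_{n\geq1}(1-p)^{n-1}P(T_n\leq x)\ \uparrow\ U(x)\quad\hbox{as }p\downarrow0.\]
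Along the given sequence, the convex functions $-p^{-1}\log(1-pU_p)$ converge pointwise on $G$ to $U$. This proves (a).
\end{proof}

\begin{rem}
Taking $N=1$, we see that a convex renewal function forces $X$ to be $G$-IFR. The mirror statement, that a concave renewal function forces a decreasing failure rate, was conjectured by Brown \cite{br} and disproved in \cite{sh88} (on $\Z$) and \cite{yu11} (on $\R$).

Positivity of the index cannot be dropped from (c), since a non-negative $\R$-IFR variable with an atom at $0$ is degenerate. For an IFR index with $0<P(N=0)<1$ one can apply the theorem to $(N\,|\,N\geq1)$. Under (a), this shows that $P(T_N>x)$ is log-concave on $G_+$.
\end{rem}

\begin{example}\label{exthree}
Let $G=\R$. If $X$ is exponential with rate $\lambda$, then $U(x)=\lambda\max(x,0)$, and we recover the IFR theorem of \cite{emp}. If $X$ is uniform on $(0,1)$, the renewal density jumps down from $e$ to $e-1$ at $1$. So a log-concave density is not sufficient.

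If $X$ is a sum of two independent exponential variables with rates $\lambda_1$ and $\lambda_2$, the left side of (\ref{crit}) is $\lambda_1\lambda_2/(\theta+\lambda_1+\lambda_2)$, and the IFR property is always preserved. With three rates $\lambda_1\leq\lambda_2\leq\lambda_3$ it is $e_3/(\theta^2+e_1\theta+e_2)$, where the $e_j$ are the elementary symmetric functions of the rates. This is the transform of a non-negative function if the roots of the denominator are real, and of a damped sine otherwise. As
\[e_1^2-4e_2=\Big(\lambda_3-\big(\sqrt{\lambda_1}+\sqrt{\lambda_2}\big)^2\Big)\Big(\lambda_3-\big(\sqrt{\lambda_2}-\sqrt{\lambda_1}\big)^2\Big),\]
the IFR property is preserved if and only if $\sqrt{\lambda_3}\geq\sqrt{\lambda_1}+\sqrt{\lambda_2}$.
\end{example}

\section{Preservation of log-concavity under random summation}\label{selog}

\begin{defn}
We say that $X$ preserves log-concavity on $G$ if $T_N$ is $G$-log-concave for every positive log-concave index $N$.
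\end{defn}

Exponential tilting links this notion to Theorem \ref{thmain}. For $t>0$ and a non-negative variable $Z$, let $Z^{(t)}$ have law proportional to $e^{-tx}P(Z\in dx)$. Tilting commutes with convolution. Therefore $(T_N)^{(t)}$ is distributed as a random sum of copies of $X^{(t)}$, with an index whose masses are proportional to
\begin{equation}\label{tilt}
P(N=n)L(t)^n.
\end{equation}

\begin{lem}\label{letilt}
$X$ preserves log-concavity on $G$ if and only if, for every $t>0$, the renewal function of $X^{(t)}$ is convex on $G$.
\end{lem}

\begin{proof}
Suppose that $X$ preserves log-concavity. Fix $t>0$ and $0<p<1$, and let $N$ have masses proportional to $((1-p)/L(t))^n$ on $\{1,\dots,m\}$. Then $T_N$ is $G$-log-concave. So is $(T_N)^{(t)}$, which is consequently $G$-IFR. By (\ref{tilt}), this is the random sum of copies of $X^{(t)}$ with index $(N_p\,|\,N_p\leq m)$. Letting $m\to\infty$, we see that $X^{(t)}$ satisfies Theorem \ref{thmain} (d).

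Conversely, suppose that all these renewal functions are convex, and let $N$ be a positive log-concave index. By (\ref{dens}), $X^{(1)}$ has a $\mu$-density. Hence $X$ has one, and $T_N$ has a density $h$. The sequence (\ref{tilt}) is log-concave, so $(T_N)^{(t)}$ is $G$-IFR by Theorem \ref{thmain}. It follows that
\[h_t(x)=\int_{(x,\infty)}e^{-t(y-x)}h(y)\,d\mu(y)\]
is log-concave on $G$. Let $t\to\infty$. If $G=\Z$, then $e^th_t(x-1)\to h(x)$ for every $x$. If $G=\R$, then $th_t\to h$ in $L^1$, and thus almost everywhere along a sequence. The lower limit along that sequence is a log-concave version of $h$.
\end{proof}

To make this criterion explicit we need some standard facts from \cite[Chs.~1 and 3]{ssv}. A function $\varphi$ is completely monotone (CM) if $(-1)^k\varphi^{(k)}\geq0$ for all $k\geq0$. The CM functions on $(0,\infty)$ are the finite Laplace transforms of non-negative measures on $[0,\infty)$, and they are closed under finite pointwise limits. If $\varphi>0$ and $\varphi'$ is CM, then $1/\varphi$ is CM.

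We also use the theorems of Landau and Pringsheim (see \cite[Ch.~II, \S5]{wi}) in the following form. If a real analytic function on $(a,\infty)$ agrees for large arguments with the Laplace transform of a non-negative measure on $[0,\infty)$, it does so on all of $(a,\infty)$. If a real analytic function on $[0,1)$ has non-negative Taylor coefficients at $0$, its Taylor series represents it on $[0,1)$.

Finally, consider the functions $\Psi\not\equiv0$ of the form
\begin{equation}\label{lk}
\Psi(\theta)=b\theta+\sigma\theta^2+\int_{(0,\infty)}(e^{-\theta y}-1+\theta y)\,\Pi(dy),\quad\theta>0,
\end{equation}
where $b,\sigma\geq0$ and $\Pi$ is a non-negative measure with $\int\min(y,y^2)\Pi(dy)<\infty$. They are the Laplace exponents of the spectrally negative L\'evy processes with non-negative mean, including pure drifts. The scale function of $\Psi$ is the function $W$ on $[0,\infty)$ with Laplace transform $1/\Psi$ (see \cite{kkr}).

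\begin{thm}\label{threal}
Let $X\geq0$ with $P(X>0)>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item $X$ preserves log-concavity on $\R$.
\item $(1/L)''$ is completely monotone on $(0,\infty)$.
\item $X$ has density $\Psi(\gamma)e^{-\gamma x}W(x)$, $x\geq0$, where $\gamma>0$ and $W$ is the scale function of some $\Psi$ as in {\rm(\ref{lk})}.
\end{enumerate}
\end{thm}

\begin{proof}
The function $\psi=1/L$ is real analytic on $(0,\infty)$, and $\psi'>0$. So, for each $t>0$,
\[\Phi_t(\theta)=\frac{\theta-t}{\psi(\theta)-\psi(t)}\]
defines a real analytic function on $(0,\infty)$. For the variable $X^{(t)}$, the left side of (\ref{crit}) equals $\psi(t)\Phi_t(\theta+t)$. By Lemma \ref{letilt} and Landau's theorem, (a) is therefore equivalent to
\begin{equation}\label{allt}
\Phi_t\hbox{ is CM on $(0,\infty)$ for every $t>0$.}
\end{equation}

Assume (b). The function
\[\frac1{\Phi_t(\theta)}=\int_0^1\psi'((1-s)t+s\theta)\,ds\]
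is positive and has a CM derivative. This gives (\ref{allt}), and hence (a).

Assume (a). Then $X$ has a density, so $\psi(t)\to\infty$ as $t\to\infty$. For $0<\theta<t$,
\[\frac{\psi(t)^2}{t}\,\Phi_t(\theta)=\psi(t)\left(1-\frac\theta t\right)+\left(1-\frac\theta t\right)\frac{\psi(\theta)}{1-\psi(\theta)/\psi(t)}.\]
The first term on the right is affine in $\theta$. The second derivative of the other term tends to $\psi''(\theta)$ as $t\to\infty$. Thus $\psi''$ is the pointwise limit of the functions $t^{-1}\psi(t)^2\Phi_t''$, which are CM by (\ref{allt}). This proves (b).

Statement (c) says that $L(\theta)=\Psi(\gamma)/\Psi(\gamma+\theta)$. It implies (b), because $\Psi''(\theta)=2\sigma+\int y^2e^{-\theta y}\Pi(dy)$.

It remains to deduce (c) from (a) and (b). By (a), $X$ has a log-concave density $f$. Integrable log-concave functions decay at least exponentially, so $\gamma=\sup\{s:Ee^{sX}<\infty\}$ is positive. On $(-\gamma,\infty)$ the function $\psi$ is real analytic, $\psi>0$ and $\psi'>0$. By Landau's theorem $\psi''$ is CM there. If $\gamma=\infty$, then $\psi'$ would be positive and concave on $\R$, hence constant, and $\psi$ would take negative values. So $\gamma<\infty$. The log-concave function $e^{\gamma x}f(x)$ is not integrable, since otherwise its exponential decay would contradict the definition of $\gamma$. Consequently $\Psi(\theta)=\psi(\theta-\gamma)$ satisfies $\Psi(0+)=0$. It also satisfies $\Psi(\gamma)=1$, $0\leq\Psi'(0+)<\infty$, and $\Psi''(\theta)=\int e^{-\theta y}\eta(dy)$ for a non-negative measure $\eta$. Integrating twice gives (\ref{lk}) with $b=\Psi'(0+)$, $2\sigma=\eta(\{0\})$ and $\Pi(dy)=y^{-2}\eta(dy)$. The integrability condition on $\Pi$ holds because $\Psi$ is finite.
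\end{proof}

The discrete version allows the summands to have an atom at $0$.

\begin{thm}\label{thint}
Let $X$ take values in $\{0,1,\dots\}$, with $f_k=P(X=k)$ and $f_0<1$. Then $X$ preserves log-concavity on $\Z$ if and only if $f_1>0$, $f_0f_2\leq f_1^2$, and the coefficients in
\[\frac1{f_1+f_2z+f_3z^2+\cdots}=\sum_{k=0}^\infty b_kz^k\]
satisfy $b_k\geq0$ for all $k\geq2$.
\end{thm}

\begin{proof}
Let $g(z)=Ez^X$, $q(z)=g(z)-f_0$ and $B(z)=z/q(z)$. Apply (\ref{crit}) to $X^{(t)}$, with $s=e^{-t}$ and $z=se^{-\theta}$. By Lemma \ref{letilt}, $X$ preserves log-concavity if and only if, for each $0<s<1$, the function
\[D_s(z)=\frac{(s-z)g(z)}{q(s)-q(z)}\]
has non-negative Taylor coefficients at $0$. We can write
\[q(s)D_s(z)=f_0(s-z)+g(s)J_s(z),\quad\hbox{where}\quad J_s(z)=\frac{(s-z)q(z)}{q(s)-q(z)}.\]
Since $J_s(0)=0$ and $J_s'(0)=sf_1/q(s)\geq0$, the criterion splits into two conditions:
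\begin{enumerate}[(i)]
\item $J_s$ has non-negative Taylor coefficients for all $0<s<1$;
\item $sf_1g(s)/q(s)\geq f_0$ for all $0<s<1$.
\end{enumerate}

Assume (i). As $q'>0$ on $(0,1)$, $J_s$ is real analytic on $[0,1)$. By Pringsheim's theorem, all its derivatives are non-negative there. For $s<z<1$,
\[J_s(z)=z-s+q(s)\,\frac{z-s}{q(z)-q(s)}.\]
Hence, for $k\geq2$ and $0<z<1$,
\[B^{(k)}(z)=\lim_{s\downarrow0}\frac{J_s^{(k)}(z)}{q(s)}\geq0.\]
In particular $B''$ is non-negative and increasing on $(0,1)$, so $B$ has no pole at $0$. This means that $f_1>0$. Letting $z\downarrow0$ gives $b_k\geq0$ for $k\geq2$.

Conversely, suppose that $f_1>0$ and $b_k\geq0$ for $k\geq2$. Pringsheim's theorem, applied to $B(z)-b_0-b_1z$, shows that the series of $B$ converges on $[0,1)$. For small $z>0$,
\[\frac1{q(s)J_s(z)}=\frac{1/q(z)-1/q(s)}{s-z}=\frac{b_0}{sz}-C_s(z),\qquad C_s(z)=\sum_{k\geq2}b_k\sum_{j=0}^{k-2}s^{k-2-j}z^j.\]
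So $q(s)J_s(z)=sz/(b_0-szC_s(z))$, and a geometric expansion proves (i).

Finally, when (i) holds, $b_0=1/f_1$ and $b_1=-f_2/f_1^2$ give
\[\frac{sf_1g(s)}{q(s)}-f_0=sf_1+f_0(f_1B(s)-1)=\frac{f_1^2-f_0f_2}{f_1}\,s+f_0f_1\sum_{k\geq2}b_ks^k.\]
This is non-negative for all $0<s<1$ if and only if $f_0f_2\leq f_1^2$.
\end{proof}

\begin{example}
For a gamma variable with shape $\alpha>0$ and rate $1$,
\[(1/L)''(\theta)=\alpha(\alpha-1)(1+\theta)^{\alpha-2}.\]
So it preserves log-concavity if and only if $1\leq\alpha\leq2$. Tilting a gamma law only changes its scale, which does not affect convexity of the renewal function. By Lemma \ref{letilt}, the IFR property is preserved for exactly the same shapes.

In general the two classes differ. For a sum of three independent exponential variables, $(1/L)''$ is strictly increasing, so log-concavity is never preserved. Example \ref{exthree} shows that the IFR property can be.

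On $\Z$, let $Ez^X=z((1-c)/(1-cz))^\alpha$ with $0<c<1$ and $\alpha>0$, a shifted negative binomial law. Then $b_k$ has the sign of $(-1)^k\binom\alpha k$, and the condition is again $1\leq\alpha\leq2$. For a Poisson summand, $b_4$ is a positive multiple of the Bernoulli number $-1/30$, so log-concavity is not preserved.
\end{example}

The same summands preserve the DRHR property. Here we claim only sufficiency.

\begin{cor}
If $X$ preserves log-concavity on $G$, then $T_N$ is $G$-DRHR for every positive DRHR index $N$.
\end{cor}

\begin{proof}
We have
\[P(T_N\leq x)=\lim_{m\to\infty}\sum_{k=1}^mP(N\leq k)\,P(T_k\leq x<T_{k+1}).\]
The finite sum is the convolution on $G$ of $\bar F1_{G_+}$ with $\sum_{k=1}^mP(N\leq k)f_{T_k}$, where $f_{T_k}$ is the density of $T_k$. The first function is log-concave because $X$ is $G$-IFR. The second is log-concave by hypothesis, since its weights are. Convolutions and pointwise limits preserve log-concavity.
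\end{proof}

\section{Hazard rate comparisons of random sums with different summands}\label{secomp}

We now consider two sequences $(X_i)$ and $(Y_i)$ of non-negative random variables, with partial sums $T_n$ and $S_n$. The sufficient conditions for $T_N\hr S_M$ in \cite[Theorem 5.4]{sa}, which relax those of \cite{shya}, include
\begin{equation}\label{sy}
\bar F_{S_m}f_{T_n}-f_{S_m}\bar F_{T_n}\geq\bar F_{T_m}f_{S_n}-f_{T_m}\bar F_{S_n}\quad\hbox{a.e.}
\end{equation}
for all $n<m$ in the supports of $N$ and $M$, respectively. The densities are taken with respect to a common dominating measure. An obstruction for the reversed hazard rate order, caused by $n=0$, is noted in \cite[Remark 5.6]{sa}. For the hr order there is one caused by large $m$.

\begin{prop}\label{prrigid}
Let each of $(X_i)$ and $(Y_i)$ be i.i.d., non-negative and not almost surely zero. Then $X_1$ and $Y_1$ have the same law in either of the following cases.
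\begin{enumerate}[(a)]
\item Inequality {\rm(\ref{sy})} holds for some $n\geq1$ and infinitely many $m$.
\item $T_N\hr S_N$ for every positive index $N$.
\end{enumerate}
\end{prop}

\begin{proof}
Both $T_m$ and $S_m$ tend to infinity almost surely. In case (a), integrate (\ref{sy}) over a bounded Borel set $B$ and let $m\to\infty$. We get $P(T_n\in B)\geq P(S_n\in B)$. So $T_n$ and $S_n$ have the same law, and we take $n$th roots of their Laplace transforms. In case (b), take $N$ uniform on $\{1,m\}$ and let $m\to\infty$. Then $(1+P(Y_1>x))/(1+P(X_1>x))$ is increasing. It tends to $1$ at both ends of the line, so it is constant.
\end{proof}

Thus some restriction on the index is unavoidable. We use the IFR property, which covers Poisson, binomial and geometric indices, and negative binomial ones with shape at least $1$. Mass at $0$ is now allowed, thanks to the next lemma.

\begin{lem}\label{lezero}
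Let $N\hr M$ be indices with $P(N\geq1)>0$, and put $N^+=(N\,|\,N\geq1)$ and $M^+=(M\,|\,M\geq1)$. Then $N^+\hr M^+$. If the summands are non-negative and $T_{N^+}\hr S_{M^+}$, then $T_N\hr S_M$.
\end{lem}

\begin{proof}
The first claim follows from $P(N^+>k)=P(N>k)/P(N>0)$ for $k\geq0$. The ratio $P(S_M>x)/P(T_N>x)$ equals $1$ for $x<0$. For $x\geq0$ it equals
\[\frac{P(M\geq1)}{P(N\geq1)}\cdot\frac{P(S_{M^+}>x)}{P(T_{N^+}>x)},\]
which is increasing and at least $1$.
\end{proof}

Note that if $K$ is an IFR index, then so are $K^+$ (when defined), $\min(K,m)$ and, for positive $K$, $K-1$. Also $\min(K,m)\hr K$, and $N\hr K$ implies $\min(N,m)\hr\min(K,m)$.

Our first comparison identifies when delaying the summands always lowers the hazard rate of the sum. The delays may depend on each other and may have different laws.

\begin{thm}\label{thdelay}
Let $(X_i)$ be i.i.d.\ and $G_+$-valued, with $P(X_1>0)>0$. The following are equivalent.
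\begin{enumerate}[(a)]
\item The renewal function of $X_1$ is convex on $G$.
\item For all indices $N\hr K\hr M$ with $K$ IFR, and every $G_+$-valued sequence $(V_i)$ such that $(V_i)$, $(X_i)$ and $M$ are independent,
\[\sum_{i=1}^NX_i\hr\sum_{i=1}^M(X_i+V_i).\]
\end{enumerate}
\end{thm}

\begin{proof}
Assume (b). Take $N=K=M$ positive, $V_1=y\in G_+$ and $V_i=0$ for $i\geq2$. Then $T_K\hr T_K+y$, so $T_K$ is $G$-IFR. Theorem \ref{thmain} gives (a).

Assume (a), and put $Y_i=X_i+V_i$. By (\ref{mono}) it suffices to prove $T_K\hr S_M$. The ratio $P(S_M>x)/P(T_K>x)$ is an average over the values of $(V_i)$, so we may take the $V_i$ to be constants. Replacing $K$ by $\min(K,m)$ and passing to the limit afterwards, we may also assume that $K\leq m$.

We use induction on $m$, for all constants $V_i$ and all indices at once. The claim is trivial if $K=0$ almost surely, which covers $m=0$. Otherwise, by Lemma \ref{lezero}, we may assume that $K$ and $M$ are positive. The induction hypothesis, applied to $K-1\hr M-1$, gives
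\[R:=\sum_{i=2}^KX_i\hr\sum_{i=2}^MY_i=:\tilde R.\]
By Theorem \ref{thmain}, $X_1$ and $T_K$ are $G$-IFR. Fact (H2), with $Z(\theta)=X_1+\theta$ for $\theta\in G$, yields $T_K=X_1+R\hr X_1+\tilde R$. Then (H1) yields $T_K\hr X_1+\tilde R+V_1=S_M$.
\end{proof}

The second comparison assumes only hazard rate inequalities for the summands. It rests on the following lemma.

\begin{lem}\label{lestep}
Let $\xi$ be exponential with rate $1$. Let $R\geq0$ be independent of $\xi$, with $R\hr R+\xi$, and suppose that $Q(y)=P(R>y)$ is positive and continuously differentiable on $[0,\infty)$. Let $Z$ and $\tilde R$ be independent, non-negative and absolutely continuous, except that $\tilde R$ may have an atom at $0$.
\begin{enumerate}[(a)]
\item If $\xi\hr Z$ and $R\hr\tilde R$, then $R+\xi\hr\tilde R+Z$.
\item If $Z\hr\xi$ and $\tilde R\hr R$, then $\tilde R+Z\hr R+\xi$.
\end{enumerate}
\end{lem}

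\begin{proof}
We use the usual description of the hr order by densities (see \cite[Theorem 2.2]{sa} for a version that includes atoms). Let $H$ be the survival function of $R+\xi$. Its density at $y\geq0$ is
\[E[e^{-(y-R)};R\leq y]=P(R\leq y<R+\xi)=H(y)-Q(y).\]
Put $\rho=-Q'/Q$, $\beta=H/Q-1$ and $p=P(R=0)$. The hazard rate of $R+\xi$ is $\beta/(1+\beta)$. By hypothesis $\beta$ is non-negative and increasing, and
\begin{equation}\label{beta}
\beta'=\rho(1+\beta)-\beta,\qquad\beta(0)=\frac p{1-p}.
\end{equation}

Fix $x>0$ and set $c=\beta(x)$ and $\tilde p=P(\tilde R=0)$. For $0\leq y\leq x$, let $A(y)=P(Z>x-y)$ and $\tilde Q(y)=P(\tilde R>y)$. Let $a(y)$ be the hazard rate of $Z$ at $x-y$, and $b(y)$ that of $\tilde R$ at $y$. We put $a=1$ where $A=0$ and $b=\rho$ where $\tilde Q=0$. Then $A'=aA$ and $\tilde Q'=-b\tilde Q$ almost everywhere. Choosing suitable versions of the hazard rates, we have
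\begin{align*}
&0\leq a\leq1,\quad 0\leq b\leq\rho,\quad\tilde p\leq p&&\hbox{in case (a),}\\
&a\geq1,\quad b\geq\rho,\quad\tilde p\geq p&&\hbox{in case (b).}
\end{align*}
For almost every $x$, the density and the survival function of $\tilde R+Z$ are finite and given by
\[\tilde h(x)=\tilde p\,a(0)A(0)+\int_0^xabA\tilde Q\,dy,\qquad\tilde H(x)=\tilde pA(0)+\int_0^xbA\tilde Q\,dy+\tilde Q(x).\]
Since $A(x)=1$, integrating the derivative of $\beta A\tilde Q$ gives
\[c\,\tilde Q(x)=\beta(0)(1-\tilde p)A(0)+\int_0^x(\beta'+\beta a-\beta b)A\tilde Q\,dy.\]
Combining these three formulas, we obtain
\begin{equation}\label{ident}
(1+c)\tilde h(x)-c\tilde H(x)=\delta A(0)+\int_0^x\Xi_y(a(y),b(y))A(y)\tilde Q(y)\,dy,
\end{equation}
where
\begin{align*}
\delta&=\tilde p\,\big((1+c)a(0)-c\big)-\frac{p(1-\tilde p)}{1-p},\\
\Xi_y(a,b)&=(1+c)ab-\beta(y)a-(c-\beta(y))b-\beta'(y).
\end{align*}
We must show that (\ref{ident}) is non-positive in case (a) and non-negative in case (b). Recall that $0\leq\beta\leq c$ and $\beta'\geq0$ on $[0,x]$.

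In case (a), $(1+c)a(0)-c\leq1$ and $\tilde p\leq p$, so $\delta\leq0$. By (\ref{beta}), the values of $\Xi_y$ at the corners $(0,0)$, $(1,0)$, $(0,\rho)$ and $(1,\rho)$ of the rectangle $[0,1]\times[0,\rho]$ are
\[-\beta',\qquad-\beta-\beta',\qquad-(c-\beta)\rho-\beta',\qquad0.\]
As $\Xi_y$ is affine in each variable, it is non-positive on the whole rectangle.

In case (b), the reverse inequalities give $\delta\geq0$. Expanding around $(1,\rho)$ and using (\ref{beta}),
\[\Xi_y(a,b)=(1+c)(a-1)(b-\rho)+\big(\beta'+(c-\beta)\rho\big)(a-1)+(1+\beta)(b-\rho)\geq0.\qedhere\]
\end{proof}

\begin{thm}\label{thsep}
Let each of $(X_i)$ and $(Y_i)$ be a sequence of independent, non-negative, absolutely continuous random variables, not necessarily identically distributed. Assume that for some $\lambda>0$ and all $i$, the hazard rate of $X_i$ is at least $\lambda$ and that of $Y_i$ is at most $\lambda$, at almost every $x>0$ where the rate is defined. If $N\hr K\hr M$ are indices and $K$ is IFR, then
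\[\sum_{i=1}^NX_i\hr\sum_{i=1}^MY_i.\]
\end{thm}

\begin{proof}
By a change of scale, take $\lambda=1$. Let $\xi_i$ be independent exponential variables with rate $1$ and partial sums $\Gamma_n$, so that $X_i\hr\xi_i\hr Y_i$. We prove that $T_N\hr\Gamma_K$ and $\Gamma_K\hr S_M$. Truncating $N$ and $K$ at $m$ and passing to the limit afterwards, we may assume that $K\leq m$. We use induction on $m$, for all sequences and indices at once.

Each of the two inequalities is trivial if its left-hand index is almost surely $0$, which covers $m=0$. Otherwise, by Lemma \ref{lezero}, we may assume that its two indices are positive. If $K=1$ almost surely, the first inequality reduces to $X_1\hr\xi_1$, and the second follows from $\xi_1\hr Y_1$ and (H1).

In the remaining case, let $R=\sum_{i=2}^K\xi_i$. Its survival function is positive and smooth on $[0,\infty)$. Since $K-1\hr K$, (\ref{mono}) gives $R\hr R+\xi_1$. For the first inequality, the induction hypothesis gives $\sum_{i=2}^NX_i\hr R$, and we apply Lemma \ref{lestep} (b) with $Z=X_1$. For the second, it gives $R\hr\sum_{i=2}^MY_i$, and we apply Lemma \ref{lestep} (a) with $Z=Y_1$.
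\end{proof}

\begin{rem}
Constant bounds on the hazard rate were used by Miller \cite{mi} to compare the paths of renewal and Poisson processes. For a fixed number of terms, Theorem \ref{thsep} is related to the convolution results for shifted orders in Hu and Zhu \cite{huzh}. Our contribution is the hr comparison with a random index.

For instance, let the $X_i$ have the Gompertz hazard rate $\lambda e^{x}$, let the $Y_i$ have the Pareto hazard rate $\lambda/(1+x)$, and let $N$ and $M$ be Poisson with $0<EN\leq EM$. Theorem \ref{thsep}, with $K=N$, orders the two compound Poisson sums. Here the $Y_i$ are not IFR, and Proposition \ref{prrigid} shows that the criterion based on (\ref{sy}) does not apply.
\end{rem}

\end{document}
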